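# The smoothness of the error density limits robust functional regression with unknown scale and asymmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression function defined by a Huber-type score and the conditional median absolute deviation, when the errors need not be symmetric. Suppose that the regression function is β-Hölder, the conditional distribution is γ-Hölder in the covariate, and its density is bounded, locally bounded away from zero and κ-Hölder, with $0<\gamma\le\beta\le1$ and $0\le\kappa\le1$. For independent observations and every covariate law whose small ball probabilities are uniformly of order $r^\nu$, we prove that the pointwise minimax risk is
$$n^{-\beta/(2\beta+\nu)}+n^{-(1+\kappa)\gamma/(2\gamma+\nu)},$$
up to a logarithmic factor in the second term. That term is absent when the scale is known or the errors are symmetric. It persists for nearly symmetric errors with constant regression and scale functions. When $\kappa=0$, no method improves on the plug-in rate by a power of $n$. The upper bound extends to dependent covariates with conditional small ball probabilities bounded below, provided the responses are conditionally independent. We also find the exact order of the risk for an explicit infinite-dimensional design.

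**Keywords:** Functional data · Median absolute deviation · Minimax lower bound · Moment matching · Robust equivariant regression.

**Mathematics Subject Classification:** Primary 62G35 · Secondary 62C20, 62G08.

## 1. Introduction

Kernel M-estimators protect a regression fit against outlying responses. To be equivariant they need an auxiliary scale, usually the local median absolute deviation from the median (MAD).

Robust location estimation goes back to Huber (1964), and Härdle and Tsybakov (1988) estimated regression and scale curves jointly. For functional covariates and a known scale, see Azzedine et al. (2008) in the independent case and Gheriballah et al. (2013) in the ergodic case. Boente and Vahnovan (2015) allowed an unknown scale. Almanjahie et al. (2020, Theorem 4.2) state that, for ergodic data, any consistent scale estimator leads to the same normal limit as the true scale. They assume symmetric conditional distributions.

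Under symmetry the target is the same at every scale, so the scale function needs no regularity; see also Chichignoud and Lederer (2014). Without symmetry, the error in the scale enters a plug-in estimator at first order (Carroll, 1979). One might hope to remove this effect by a bias correction, since standard corrections square the error of a nuisance function. In the estimation of treatment effects, matching and higher-order corrections can do better still (Gao and Han, 2020; Kennedy et al., 2024).

Our objective is to determine how far such corrections can go for the MAD. Let $\eta_n=n^{-\gamma/(2\gamma+\nu)}$ be the usual rate for a γ-Hölder function when small ball probabilities are of order $r^\nu$. Over the Hölder classes of Section 3, we show that the unknown scale costs $\eta_n^{1+\kappa}$, up to logarithms, where $\kappa\in[0,1]$ is the smoothness of the conditional density. This identifies the classes in which the known-scale exponent survives the loss of symmetry. With merely bounded densities, even knowing that the regression function is constant brings no polynomial gain over $\eta_n$.

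The lower bound uses two priors with many equal moments, an idea due to Lepski et al. (1999) and developed by Cai and Low (2011). A power of a nuisance rate, determined by the smoothness of a functional, also appears in Gaussian shift models (Koltchinskii and Zhilova, 2021). For integral functionals, independent perturbations can be placed on disjoint bumps. Here a non-polynomial equation must hold at *every* covariate value, including those between the bumps.

For bilinear problems, this difficulty has been handled by leaving holes in the design (Kennedy et al., 2024) or by using overlapping bumps (Aronow and Lopatto, 2026); see also the uniform-design bound of Hou and Li (2026). Our main tool, Lemma A.1, matches any number of moments while keeping the MAD exactly constant. It applies to every regular design, including the uniform law on a cube.

Section 2 introduces the functional and an estimator. Section 3 lists the hypotheses, Section 4 states the results, and Section 5 gives examples. Section 6 concludes, and the proofs are in the Appendix.

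## 2. The equivariant functional and a grouped estimator

Let $(X_i,Y_i)$, $1\le i\le n$, take values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a separable metric space. Write $F_u$ and $f_u$ for the distribution function and density of $Y$ given $X=u$.

Throughout, the score $\psi$ is odd, nondecreasing and Lipschitz. For some $1<z_0\le z_1$, it satisfies $\psi(z)=z$ on $[0,z_0]$ and is constant on $[z_1,\infty)$. This includes Huber's score with its usual tuning constant, which is about 2 in units of the unnormalized MAD.

For a distribution function $H$ and $\xi=(m,s,t)^\top$, put
$$
G(H,\xi)=\begin{pmatrix}H(m)-1/2\\ H(m+s)-H(m-s)-1/2\\ \int H(t+sz)\psi'(z)\,dz-\psi(\infty)\end{pmatrix}.
$$
The last coordinate equals $-\int\psi((y-t)/s)\,dH(y)$. Thus the zero $\xi(u)=(m(u),\sigma(u),\theta(u))^\top$ of $G(F_u,\cdot)$ consists of the conditional median, the conditional MAD and the robust regression function. We estimate $\theta(x)$ at a fixed $x\in\mathcal F$.

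The Jacobian associated with a density $f$ is
$$
J(f,\xi)=\begin{pmatrix}
f(m)&0&0\\
f(m+s)-f(m-s)&f(m+s)+f(m-s)&0\\
0&\int zf(t+sz)\psi'(z)\,dz&\int f(t+sz)\psi'(z)\,dz
\end{pmatrix}.
$$
Fix $R\ge2$ and $L\ge1$, and let $\Xi=[-R,R]\times[1/(4L),R]\times[-R,R]$. Let $\mathcal J$ be the compact convex set of lower triangular matrices with diagonal entries at least $1/L$ and all entries at most $2Lz_1\psi(\infty)$ in absolute value. Choose a smooth, compactly supported map $\Phi$ on $3\times3$ matrices such that $\Phi(J)=J^{-1}$ on $\mathcal J$.

The estimator has two bandwidths $\rho\le h\le1$. Set $\eta=\rho^\gamma$ and $N=\lceil\eta^{-2}\rceil$. Partition $\mathcal F$ into the Voronoi cells of a maximal $\rho$-separated set. In each cell meeting the open ball $B(x,h)$, arrange the observations in groups of $3N$, in order of arrival, and discard the remainder.

Split each group into three equal parts, with empirical distribution functions $H_1,H_2,H_3$, and proceed as follows.

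1. Let $\tilde\xi$ minimize $|G(H_1,\xi)|$ over a finite $\eta$-net of $\Xi$.
2. Let $\hat J=J(\hat f,\tilde\xi)$, where $\hat f(y)=\{H_2(y+\eta)-H_2(y)\}/\eta$.
3. Let $T$ be the third coordinate of $\tilde\xi-\Phi(\hat J)G(H_3,\tilde\xi)$.

The estimator $\hat\theta(x)$ is the average of $T$ over the groups, truncated to $[-R,R]$. It is zero if there is no group.

Step 1 is a discretized form of the local plug-in estimator. Step 3 is a one-step correction (Bickel, 1975), with nuisance quantities computed from separate subsamples as in Newey and Robins (2018).

## 3. Notation, hypotheses and comments

The letters $c,C$ denote positive constants that do not depend on $n$, the bandwidths or the member of the model. Let $0<\gamma\le\beta\le1$ and $0\le\kappa\le1$. The model $\mathcal P$ consists of the families $(F_u)$ that satisfy the following conditions for all $u,u',y,y'$.

**(H1)** $f_u\le L$ on $\mathbb R$, $f_u(y)\ge1/L$ for $|y|\le R(1+z_1)$, and $\xi(u)\in\Xi$.

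**(H2)** $|F_u(y)-F_{u'}(y)|\le L\,d(u,u')^\gamma$.

**(H3)** $|f_u(y)-f_{u'}(y')|\le L\{|y-y'|+d(u,u')^\gamma\}^\kappa$.

**(H4)** $|\theta(u)-\theta(u')|\le L\,d(u,u')^\beta$.

We use two conditions on the sampling scheme.

**(D1)** The pairs are independent and identically distributed. The law $\mu$ of $X$ satisfies $C_0^{-1}r^\nu\le\mu(B(u,r))\le C_0r^\nu$ for all $u\in\mathcal F$ and $0<r\le1$, where $\nu>0$.

**(D2)** For a positive nondecreasing function $\phi$, all $u\in\mathcal F$ and $0<r\le1$,
$$\mathrm P(X_i\in B(u,r)\mid X_1,\dots,X_{i-1})\ge\phi(r)\quad\text{a.s.}$$
Given all the covariates, the $Y_i$ are independent with distributions $F_{X_i}$.

For independent pairs with a given covariate law, the minimax risk is
$$\mathcal R_n=\inf_{\check\theta}\sup_{\mathcal P}\mathrm E|\check\theta-\theta(x)|,$$
where $\check\theta$ may use that law and all the constants of the model.

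**Remark 3.1.** Condition (H1) makes the three functionals unique. The form of (H2) and (H3) is that obtained by shifting and rescaling a κ-Hölder density by γ-Hölder functions, although here the shape may also vary with $u$. When $\kappa=0$, (H3) adds nothing to (H1). The first part of (D2) is a quantitative version of the conditional small ball condition used for ergodic data. Condition (D1) implies (D2) with $\phi(r)=r^\nu/C_0$.

**Remark 3.2.** If $\sigma(\cdot)$ is known, one can solve
$$\sum_{X_i\in B(x,h)}\psi\{(Y_i-t)/\sigma(X_i)\}=0.$$
The $i$th term is centred at $t=\theta(X_i)$. Under (D1), the usual bias and variance calculation therefore gives the classical rate $n^{-\beta/(2\beta+\nu)}$ (Stone, 1980), whatever $\gamma$ and $\kappa$ are. Under symmetry the same holds with $\sigma$ replaced by 1.

## 4. Asymptotic results

Theorem 4.1 is our main result, and Theorem 4.2 shows that its exponents are sharp.

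**Theorem 4.1.** Assume (D1) and $L\ge L_0$, where $L_0$ depends only on $\psi$ and $R$. There are $c>0$ and $A=A(C_0,\nu)$ such that, for all large $n$,
$$\mathcal R_n\ge c\,n^{-\beta/(2\beta+\nu)}+c\,r_n,\qquad r_n=n^{-(1+\kappa)\gamma/(2\gamma+\nu)}(\log n)^{-A}.$$
Moreover, there is an even density $f_*$ with the following property. For any $\varepsilon>0$, restrict $\mathcal P$ to the families for which $\theta$ and $\sigma$ are constant and $|f_u/f_*-1|\le\varepsilon$. Then, with $c$ depending on $\varepsilon$:

(a) the minimax risk over this subclass is at least $cr_n$;

(b) any confidence interval for $\theta(x)$ with coverage at least $1-\zeta$ throughout the subclass has, under some member of it, length at least $cr_n$ with probability at least $1-2\zeta-o(1)$.

**Theorem 4.2.** Assume (D2) and $n\phi(\rho/2)\ge\max(6N,24\log n)$. Then
$$\sup_{\mathcal P}\mathrm E|\hat\theta(x)-\theta(x)|\le C\left\{h^\beta+(n\phi(h))^{-1/2}+\rho^{(1+\kappa)\gamma}\right\}.$$

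Taking $\rho=Cn^{-1/(2\gamma+\nu)}$ and $h=Cn^{-1/(2\beta+\nu)}$, with $C$ large, gives the following consequence.

**Corollary 4.3.** Under the assumptions of Theorem 4.1,
$$\lim_{n\to\infty}\frac{-\log\mathcal R_n}{\log n}=\min\left\{\frac{\beta}{2\beta+\nu},\ \frac{(1+\kappa)\gamma}{2\gamma+\nu}\right\}.$$
The known-scale rate is attainable over $\mathcal P$ if and only if
$$\kappa\ge\frac{\nu(\beta-\gamma)}{\gamma(2\beta+\nu)}.$$

When $\kappa=0$, the exponent is $\gamma/(2\gamma+\nu)$ for every $\beta\ge\gamma$. By inequality (7) in the Appendix, the plug-in step alone attains it when applied to one group from the cell containing $x$.

## 5. Examples

Consider first curves in $L^2[0,1]$ spanned by five orthonormal functions, with coefficients uniform on a cube. Then $\nu=5$. For $\beta=1$ and $\gamma=1/2$, the rate with a known scale or symmetric errors is $n^{-1/7}$. Over $\mathcal P$ the exponent is $\min\{1/7,(1+\kappa)/12\}$, so the unknown scale is harmless exactly when $\kappa\ge5/7$.

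For an infinite-dimensional example, let $e_1,e_2,\dots$ be continuous functions on $[0,1]$ with disjoint supports and supremum norm one. For $p>0$, put
$$X=\sum_{j\ge1}j^{-1/p}\epsilon_je_j,$$
where the $\epsilon_j$ are independent and uniform on $\{0,1\}$. Let $\mathcal F$ be the set of these curves, with the supremum distance. Then $\mu(B(u,r))=2^{-\lfloor r^{-p}\rfloor}$, and our bounds match up to constants.

**Theorem 5.1.** For independent observations with this covariate law and $L\ge L_0$,
$$\mathcal R_n\asymp(\log n)^{-\min\{\beta,(1+\kappa)\gamma\}/p}.$$

## 6. Conclusion and future research

For regular designs, we have found the minimax exponent of robust regression with the MAD as unknown scale, over Hölder classes that allow asymmetry. Below the threshold of Corollary 4.3, no estimator retains the known-scale rate when symmetry is weakened to approximate symmetry. Independent sequences are ergodic, so this obstruction applies to any ergodic model containing them.

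Three questions remain. We have not determined the logarithmic factor under (D1). Our upper bound excludes feedback from responses to later covariates. Finally, our least favourable distributions change shape with the covariate, so the narrower location-scale model with one common error law may have faster rates; see Zhao and Yang (2023) for minimax results in location-scale models.

## Appendix

**Proof of Theorem 4.1.** Take $\rho=n^{-1/(2\gamma+\nu)}$ and $k=\lceil2\log_2n\rceil$. Lemma A.2 provides two priors on the stated subclass, under which $\theta$ equals constants $\theta_+$ and $\theta_-$ with $|\theta_+-\theta_-|\ge cr_n$. By Lemma A.3, the resulting laws $P_\pm$ of the sample satisfy $\mathrm{TV}(P_+,P_-)\to0$. For every estimator,
$$\mathrm E_+|\check\theta-\theta_+|+\mathrm E_-|\check\theta-\theta_-|\ge|\theta_+-\theta_-|\{1-\mathrm{TV}(P_+,P_-)\}.\tag{1}$$
This proves (a). Under $P_+$, an interval as in (b) contains both $\theta_+$ and $\theta_-$ with probability at least $1-2\zeta-\mathrm{TV}(P_+,P_-)$, which proves (b). The remaining term follows from Lemma A.4 with $h=n^{-1/(2\beta+\nu)}$. □

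The idea behind the priors is that the MAD evaluates $F_u$ at $m(u)+\sigma(u)$. We let the median move randomly, so that this point travels across a small deterministic ripple in $F_u$. The next lemma supplies the ripple $W$, together with polynomial corrections $Q_j$ for the places where medians drawn from the two priors can meet. It is essential that the degree of these corrections does not grow with the number of matched moments.

Let $\Sigma$ be the probability simplex in $\mathbb R^q$, with the $\ell^1$ distance.

**Lemma A.1.** For every integer $q\ge1$ there is $A$ such that the following holds for every integer $k\ge2$, with $B=k^A$. There are finitely supported probability measures $\pi_j^\pm$ on $[0,1]$, for $1\le j\le q$, and functions $Q_j,W$ on $\Sigma\times\mathbb R$ such that:

(i) $\pi_j^+$ and $\pi_j^-$ have the same moments up to order $k$.

(ii) $Q_j(\lambda,\cdot)$ is a polynomial of degree at most $4q$, and it vanishes when $\lambda_j=0$. The function $W(\lambda,\cdot)$ is smooth, is supported in $[-1,3]$ and has integral zero.

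(iii) The functions $Q_j$, restricted to $\Sigma\times[0,1]$, and $W,\partial_yW,\partial_y^2W$ are bounded by $B$ and are $B$-Lipschitz in $\lambda$.

(iv) Fix a sign. If $a_j\in\operatorname{supp}\pi_j^\pm$ for all $j$ and $|y-\langle\lambda,a\rangle|\le1/B$, then
$$\sum_{j=1}^qQ_j(\lambda,a_j)+W(\lambda,y)=\pm1.$$

**Proof of Lemma A.1.** Put $\delta=c_q(k+2)^{-4q}$, where $c_q<1/q$ will be chosen small. Let $\Lambda$ be a maximal $\delta/16$-separated subset of $\Sigma$, so that $|\Lambda|\le(C/\delta)^q$. For each $l\in\Lambda$, choose an index $j(l)$ with $l_{j(l)}\ge1/q$.

*Step 1: supports with few coincidences.* Let each of $E_1,\dots,E_q$ consist of $k+2$ uniform points of $[0,1]$, all independent, and put $E=\prod_jE_j$. Fix $l\in\Lambda$ and write $j=j(l)$. Call distinct points $z,z'\in E_j$ *linked* if there are $a,a'\in E$ with
$$a_j=z,\qquad a'_j=z',\qquad|\langle l,a-a'\rangle|\le\delta.$$
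Conditionally on the sets $E_i$ with $i\ne j$, this requires $z-z'$ to lie in a fixed symmetric set of Lebesgue measure at most $2q\delta(k+2)^{2q-2}$.

If at least $4q$ points belong to links, the graph of links contains a forest with $2q$ edges. There are at most $(k+2)^{4q}$ such forests. Integrating out one leaf at a time shows that a given forest consists of links with probability at most $\{2q\delta(k+2)^{2q-2}\}^{2q}$. Hence the probability that some $l$ has at least $4q$ linked points is at most
$$(C/\delta)^q\{2q\delta(k+2)^{2q}\}^{2q}=(4Cq^2c_q)^q.$$
The probability that two points of the same $E_j$ are within $\delta$ is at most $q(k+2)^2\delta\le qc_q$. For small $c_q$, these two bounds sum to less than one. Fix sets for which neither event occurs.

*Step 2: the measures.* For $z\in E_j$, put $\omega_j(z)=\prod_{z'\in E_j\setminus\{z\}}(z-z')^{-1}$. These divided-difference weights annihilate all polynomials of degree at most $k$. Their positive and negative parts therefore have equal mass, and normalizing them gives measures $\pi_j^\pm$ satisfying (i). Write $\operatorname{sg}_j(z)$ for the sign of $\omega_j(z)$.

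*Step 3: the construction at $l\in\Lambda$.* Again let $j=j(l)$. Let $P_l$ be the Lagrange polynomial equal to $\operatorname{sg}_j$ at the linked points, with $P_l=0$ if there are none. Its degree is less than $4q$, and $|P_l|\le4q\delta^{-4q}$ on $[0,1]$. For $a\in E$, define
$$D_l(a)=\operatorname{sg}_j(a_j)-P_l(a_j).$$
If $|\langle l,a-a'\rangle|\le\delta$, then $D_l(a)=D_l(a')$. Indeed, either $a_j=a'_j$, or these two points are linked and both values are zero.

There is thus a well-defined step function that equals $D_l(a)$ on $\{y:|y-\langle l,a\rangle|\le\delta/2\}$ for each $a\in E$, and vanishes elsewhere. Convolve it with a standard mollifier supported in $[-\delta/4,\delta/4]$. Then add a multiple of a fixed smooth bump on $[2,3]$ to make the integral zero. The resulting function $W_l$ satisfies
$$P_l(a_j)+W_l(y)=\operatorname{sg}_j(a_j)\quad\text{whenever }|y-\langle l,a\rangle|\le\delta/4.\tag{2}$$

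*Step 4: gluing.* Let $w_l(\lambda)$ be proportional to $(\delta/8-\|\lambda-l\|_1)_+$, with $\sum_lw_l=1$. The normalizing denominator is at least $\delta/16$. Set
$$Q_j(\lambda,z)=\sum_{l:\,j(l)=j}w_l(\lambda)P_l(z),\qquad W(\lambda,y)=\sum_lw_l(\lambda)W_l(y).$$
If $w_l(\lambda)>0$, then $\lambda_{j(l)}>1/q-\delta/8>0$, which gives (ii). For the same $l$, the inequality $|y-\langle\lambda,a\rangle|\le\delta/8$ implies the condition in (2). Averaging (2) therefore gives (iv), provided $B\ge8/\delta$. Finally, all the bounds and Lipschitz constants in (iii) are at most $C\delta^{-C}$, with $C$ depending only on $q$. It suffices to take $A$ large. □

**Lemma A.2.** Under the assumptions of Theorem 4.1, there is $A=A(C_0,\nu)$ with the following property. For all small $\rho$ and all $k\ge2$, the construction below gives two priors on the subclass described in that theorem. Under them $\theta\equiv\theta_\pm$, where
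$$|\theta_+-\theta_-|\ge c\rho^{(1+\kappa)\gamma}k^{-A}.$$

**Proof of Lemma A.2.**

*Step 1: a nearly symmetric base law.* Choose a smooth, positive, even density $f_*$ with bounded derivative, constant near each of $-1,0,1$, and with $\int_{-1}^1f_*=1/2$.

On $(1,\infty)$, the function $y\psi'(y)$ is not almost everywhere a linear combination of $1$ and $\psi$. Indeed, its values on $(1,z_0)$ would force that combination to be $\psi$, whereas it vanishes beyond $z_1$. Hence there is a smooth odd function $g$, compactly supported in $\{|y|>1\}$, with
$$\int_0^\infty g=0,\qquad\int\psi g=0,\qquad\int y\psi'(y)g(y)\,dy\ne0.$$
Multiply $g$ by a small constant so that $|g|\le\min(\varepsilon,1)f_*/2$ and $|g'|\le1$. Let $f_0=f_*+g$, with distribution function $F_0$. Its median, MAD and robust location are $0$, $1$ and $0$.

Let $\Theta(s)$ solve $\int F_0(\Theta(s)+sz)\psi'(z)\,dz=\psi(\infty)$. By the implicit function theorem, $\Theta$ is smooth near 1, with
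$$\Theta(1)=0,\qquad\Theta'(1)=-\frac{\int z\psi'(z)f_0(z)\,dz}{\int\psi'(z)f_0(z)\,dz}\ne0.\tag{3}$$

Fix $z_2\in(1,z_0)$. Choose smooth functions $K_1,K_2$, supported in $[-z_2,z_2]$ and with integral zero. In neighbourhoods of $-1,0,1$ respectively, require $K_1$ to equal $0,-f_0(0),0$ and $K_2$ to equal $0,0,1$.

*Step 2: random fields.* Let $(x_\alpha)$ be a maximal $\rho$-separated subset of $\mathcal F$. By (D1), it has at most $C\rho^{-\nu}$ points, and a ball of radius $6\rho$ contains at most $q=\lceil C_0^2\,14^\nu\rceil$ of them. Colour the points greedily with colours $j(\alpha)\in\{1,\dots,q\}$, so that distinct points at distance less than $6\rho$ have different colours.

Let $\chi_\alpha(u)$ be proportional to $(2\rho-d(u,x_\alpha))_+$, with sum one. Define $\lambda(u)\in\Sigma$ by $\lambda_j(u)=\sum_{j(\alpha)=j}\chi_\alpha(u)$. This map is $C/\rho$-Lipschitz.

Apply Lemma A.1 with these $q$ and $k$. For numbers $V_\alpha\in[0,1]$, put
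$$v(u)=\sum_\alpha\chi_\alpha(u)V_\alpha,\qquad U(u)=\sum_{\alpha:\,\chi_\alpha(u)>0}Q_{j(\alpha)}(\lambda(u),V_\alpha),\qquad W_u=W(\lambda(u),\cdot).$$
When $d(u,u')\le\rho$, the indices active at $u$ or $u'$ have distinct colours. Writing $\bar d=\min\{1,d(u,u')/\rho\}$, we therefore have, for all $u,u'$,
$$|v(u)-v(u')|\le C\bar d,\qquad|U(u)-U(u')|+\|W_u-W_{u'}\|_\infty+\|W'_u-W'_{u'}\|_\infty\le CB\bar d.\tag{4}$$

For a small constant $b\in(0,1)$, set $\eta=b\rho^\gamma$ and $\Delta=b\eta^{1+\kappa}/B$. Define
$$F_u(y)=F_0(y)+\eta v(u)K_1(y)-2f_0(1)\Delta\left\{U(u)K_2(y)+W_u\!\left(\frac{y-1}{\eta}\right)\right\}.\tag{5}$$
For small $\rho$, the difference $F_u-F_0$ is supported in $[-z_2,z_2]$ and has integral zero. Also $|f_u-f_0|\le C(\eta+\Delta B/\eta)\le Cb$. For small $b$ and **any** values $V_\alpha\in[0,1]$, it follows that $f_u$ is a density with $f_u\ge f_0/2$ and $|f_u/f_*-1|\le\varepsilon$.

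The prior with sign $\pm$ makes the $V_\alpha$ independent, with laws $\pi_{j(\alpha)}^\pm$.

*Step 3: the functionals.* Since $F_0$ is affine near 0, we have $F_u(\eta v(u))=1/2$. Thus $m(u)=\eta v(u)$. For $s$ near 1,
$$F_u(m(u)+s)-F_u(m(u)-s)-\tfrac12=2f_0(1)\left[s-1-\Delta\left\{U(u)+W_u\!\left(v(u)+\frac{s-1}{\eta}\right)\right\}\right].$$
Because $\Delta/\eta\le1/B$, Lemma A.1(iv) shows that the right side vanishes at $s=1\pm\Delta$. In applying that lemma, a colour with no active index may be given any value in the appropriate support. Hence $\sigma\equiv1\pm\Delta$.

For $(t,s)$ near $(0,1)$, we have $\psi'((y-t)/s)=1$ on $[-z_2,z_2]$. Since $F_u-F_0$ has integral zero, it does not affect the third coordinate of $G$. Therefore $\theta\equiv\theta_\pm=\Theta(1\pm\Delta)$, and (3) gives $|\theta_+-\theta_-|\ge c\Delta$.

*Step 4: membership in the model.* Condition (H4) is immediate, and (H1) holds for $L_0$ large. Since $\eta\bar d\le b\min\{1,d(u,u')^\gamma\}$ and $\Delta B\le\eta$, inequality (4) gives
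$$\|F_u-F_{u'}\|_\infty\le Cb\,d(u,u')^\gamma.$$

For (H3), write $D=|y-y'|+d(u,u')^\gamma$. The terms of $f_u(y)$ containing $K_1'$ and $K_2'$ change by at most $Cb\min(1,D)\le CbD^\kappa$. By (4) and Lemma A.1(iii), the term containing $W_u'$ changes by at most
$$C\frac{\Delta B}{\eta}\min(1,D/\eta)=Cb\,\eta^\kappa\min(1,D/\eta)\le CbD^\kappa.$$
Finally, $f_0$ is bounded and Lipschitz, with bounds depending only on $f_*$. Thus (H2) and (H3) hold for $L_0$ large and $b$ small. □

**Lemma A.3.** With $\rho=n^{-1/(2\gamma+\nu)}$ and $k=\lceil2\log_2n\rceil$, these priors satisfy $\mathrm{TV}(P_+,P_-)\le C/n$.

**Proof of Lemma A.3.** Change the laws of the $V_\alpha$ from $+$ to $-$, one index at a time. The intermediate experiments are well defined, because (5) is a distribution function for all values in $[0,1]$.

Fix $\alpha$, and condition on the covariates and the other $V$'s. Only the $n_\alpha$ responses with $X_i\in B(x_\alpha,2\rho)$ have laws depending on $z=V_\alpha$. Their densities $p_i(y,z)$ are polynomials in $z$ of degree at most $4q$. The function $W_u$ does not depend on $z$, so
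$$\left|\frac{p_i(y,z)}{p_i(y,0)}-1\right|\le C(\eta+\Delta B)\le C\eta,\qquad0\le z\le1.$$
Norms on polynomials of degree at most $4q$ are equivalent. The same bound therefore holds, with another constant, for complex $|z|\le2$. The identity $\int p_i(y,z)\,dy=1$ also extends to complex $z$.

Expand the likelihood ratio as
$$\ell(z)=\prod_i\frac{p_i(Y_i,z)}{p_i(Y_i,0)}=\sum_{r\ge0}\ell_rz^r,$$
and let $\mathrm E_0$ denote expectation at $z=0$. By independence, $\mathrm E_0|\ell(z)|^2\le(1+C\eta^2)^{n_\alpha}$ for $|z|\le2$. Cauchy's formula then gives $\mathrm E_0|\ell_r|\le2^{-r}(1+C\eta^2)^{n_\alpha}$.

The moments of $\pi_{j(\alpha)}^\pm$ agree up to order $k$, and the remaining moments differ by at most one. Changing the law of $V_\alpha$ thus changes the conditional law of the responses, in total variation, by at most
$$\sum_{r>k}\mathrm E_0|\ell_r|\le2^{-k}(1+C\eta^2)^{n_\alpha}.$$
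The variable $n_\alpha$ is binomial with mean at most $Cn\rho^\nu$. The last bound therefore has expectation at most $2^{-k}\exp(Cn\rho^\nu\eta^2)\le Cn^{-2}$. Summing over at most $C\rho^{-\nu}\le Cn$ indices completes the proof. □

**Lemma A.4.** Consider independent observations with covariate law $\mu$, and let $L\ge L_0$. If $h\le1$ and $nh^{2\beta}\mu(B(x,h))\le C$, then $\mathcal R_n\ge ch^\beta$.

**Proof of Lemma A.4.** Put $t(u)=bh^\beta(1-d(u,x)/h)_+$ and $F_u^\pm=F_0\mp2f_0(1)t(u)K_2$. As in Step 3 of Lemma A.2, the three functionals are $0$, $1\pm t(u)$ and $\Theta(1\pm t(u))$.

Since $|t(u)-t(u')|\le b\min\{1,d(u,u')\}^\beta$, both families belong to $\mathcal P$ for small $b$. The Kullback–Leibler divergence between the two sample laws is at most $Cb^2nh^{2\beta}\mu(B(x,h))$. For small $b$, the result follows from Pinsker's inequality, (1) and (3). □

**Proof of Theorem 4.2.** We return to the notation of Section 2, so that $\eta=\rho^\gamma$. Each cell contains a ball of radius $\rho/2$ and has diameter at most $2\rho$. There are at most $1/\phi(\rho/2)\le n$ cells.

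By (D2), the number of covariates in a fixed ball of radius $r$ stochastically dominates a binomial variable with parameters $n$ and $\phi(r)$. By Chernoff's inequality, outside an event of probability at most $(n+1)n^{-3}$, every cell contains at least $3N$ covariates and $B(x,h)$ contains at least $n\phi(h)/2$. The exceptional event contributes at most $Cn^{-2}$ to the risk.

Condition on covariates outside that event. At least half the observations in each selected cell are used, so the number $M$ of groups satisfies $3NM\ge n\phi(h)/4$. The groups are independent, and their covariates lie within $3h$ of $x$.

By Lemma A.5 and (H4), the average of the group estimators has bias at most $C(h^\beta+\eta^{1+\kappa})$. Its variance is at most $C\eta^2/M\le C/(n\phi(h))$, since $N\eta^2\le2$. Truncation does not increase the error. □

**Lemma A.5.** Condition on the covariates of one group, and let $u_1,\dots,u_N$ be those in its third part. Then
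$$\Big|\mathrm ET-\frac1N\sum_{i=1}^N\theta(u_i)\Big|\le C\eta^{1+\kappa},\qquad\operatorname{Var}T\le C\eta^2.$$

**Proof of Lemma A.5.** Let $u$ be any point of the cell. For $\xi\in\Xi$, integration along a segment and (H1) give
$$G(F_u,\xi)=\bar J_u(\xi)\{\xi-\xi(u)\},\qquad\bar J_u(\xi)=\int_0^1J\big(f_u,\xi(u)+r\{\xi-\xi(u)\}\big)\,dr\in\mathcal J.\tag{6}$$
In particular, $|G(F_u,\xi)|$ is bounded above and below by constant multiples of $|\xi-\xi(u)|$. We also have $|G(H,\xi)-G(F_u,\xi)|\le C\|H-F_u\|_\infty$.

Symmetrization and Doob's inequality give $\mathrm E\|H_j-\mathrm EH_j\|_\infty^2\le C/N$ for independent observations, whether or not they are identically distributed. With (H2), this yields $\mathrm E\|H_j-F_u\|_\infty^2\le C\eta^2$. Comparing $\tilde\xi$ with the net point closest to $\xi(u)$, we obtain
$$|\tilde\xi-\xi(u)|\le C(\|H_1-F_u\|_\infty+\eta),\qquad\mathrm E|\tilde\xi-\xi(u)|^2\le C\eta^2.\tag{7}$$
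Since $\Phi$ is bounded,
$$|T-\theta(u)|\le C\big(|\tilde\xi-\xi(u)|+\|H_3-F_u\|_\infty\big).$$
This proves the variance bound.

For the bias, (H1) and (H3) give, uniformly in $y$,
$$|\mathrm E\hat f(y)-f_u(y)|\le C\eta^\kappa,\qquad\operatorname{Var}\hat f(y)\le L/(N\eta)\le L\eta.$$
Put $e_u=\eta+|\tilde\xi-\xi(u)|$. The matrix $J(f,\xi)$ is linear in $f$, and $\hat f$ is independent of $\tilde\xi$. Given $\tilde\xi$, the matrix $\hat J$ therefore has mean $\bar J_u(\tilde\xi)+O(e_u^\kappa)$, and its entries have variance $O(\eta)$. A second-order expansion of $\Phi$ about that mean gives
$$\mathrm E[\Phi(\hat J)\mid\tilde\xi]=\bar J_u(\tilde\xi)^{-1}+O(e_u^\kappa+\eta)=\bar J_u(\tilde\xi)^{-1}+O(e_u^\kappa).\tag{8}$$

The three parts of the group are independent, and $G$ is affine in its first argument. By (6), $\mathrm E[T\mid\tilde\xi]$ is the third coordinate of
$$\frac1N\sum_{i=1}^N\Big[\xi(u_i)+\big\{I-\mathrm E[\Phi(\hat J)\mid\tilde\xi]\,\bar J_{u_i}(\tilde\xi)\big\}\{\tilde\xi-\xi(u_i)\}\Big].$$
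By (8) with $u=u_i$, the second term of the $i$th summand is $O(e_{u_i}^{1+\kappa})$. Since $1+\kappa\le2$, inequality (7) bounds its expectation by $C\eta^{1+\kappa}$. □

**Proof of Theorem 5.1.** For the upper bound, apply Theorem 4.2 with $\phi(r)=2^{-r^{-p}}$ and $h=\rho=2(\tfrac12\log_2n)^{-1/p}$. Then $n\phi(\rho/2)=\sqrt n$, so the hypothesis holds for large $n$ and the stochastic term is negligible.

For the lower bound, take $\rho=(3\log_2n)^{-1/p}$. The balls of radius $\rho$ partition $\mathcal F$, are at mutual distance at least $\rho$, and have mass at most $2n^{-3}$. Repeat the construction of Lemma A.2 with their indicators as the $\chi_\alpha$, and with $q=1$ and $k=4$. Inequality (4) still holds, and $B$ is now a constant. Hence $|\theta_+-\theta_-|\ge c\rho^{(1+\kappa)\gamma}$.

With probability at least $1-1/n$, the covariates lie in distinct balls. On that event each response density is a polynomial of degree at most 4 in its own independent variable $V_\alpha$, so the two conditional mixture laws coincide. Inequality (1) gives $\mathcal R_n\ge c\rho^{(1+\kappa)\gamma}$. Lemma A.4 with $h=\rho$ gives $\mathcal R_n\ge c\rho^\beta$. □
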